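# On the Critical Step Size of Model Parallel Proximal Gradient with a Sharded Parameter Server

Claude

*Autonomous unpublished manuscript*

## Abstract

The economical implementation of the stale synchronous proximal gradient algorithm msPG keeps the product $A\mathbf x$ of a linear model on a parameter server. If this vector is split into shards that see updates in different orders, the implementation is no longer an instance of msPG. We show that it can then diverge on $\frac12\|\mathbf x\|^2$ at step sizes allowed by the journal analysis of msPG, and we study the largest constant step size that is safe under all schedules with staleness $s\ge1$.

For regularized least squares we characterize this step size matrix by matrix: it is $\Theta(1/(s\Gamma(A)))$ for an explicit quantity $\Gamma(A)$, provided $\Gamma(A)>16\|A\|^2$. With $p\ge3$ workers and $m\le p$ shards, its worst case over $\|A\|=1$ is $\Theta\big(1/(sm\log(2p/m))\big)$ if each shard serves requests sequentially, and $\Theta(1/(s\sqrt{mp}))$ without that requirement. These worst-case guarantees cover smooth nonconvex losses that separate over shards, while the counterexamples are convex quadratics. For $n\times d$ standard Gaussian least squares and sequential shards, the critical step size is $\Theta(1/(smp))$ with high probability once $mp$ exceeds a constant multiple of $n+d$.

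## 1 Introduction

The Lasso, logistic regression and their nonconvex relatives are instances of the problem

$$\min_{\mathbf x\in\mathbb R^d}\ f(A\mathbf x)+g(\mathbf x),\tag{1}$$

with a design matrix $A\in\mathbb R^{n\times d}$, a smooth loss $f$ and a separable regularizer $g$. In the algorithm msPG of Zhou, Yu, Dai, Liang and Xing [13], each of $p$ workers updates one block of $\mathbf x$, using copies of the other blocks that are at most $s$ clocks old. They proved that all limit points are critical when the step size satisfies

$$\eta<\Big(L+2s\sum\nolimits_iL_i\Big)^{-1}.\tag{2}$$

Here $L$ and $L_i$ are Lipschitz constants of the full and partial gradients of the smooth term. The sum can be as large as $pL$. The journal version [14] reduced this worst case by establishing the rule

$$\eta<\big(L(1+2s\sqrt p)\big)^{-1}.\tag{3}$$

A distinctive part of [13] is its economical implementation, in which nobody stores the full model. Workers push increments of $A\mathbf x$ to a server and pull the accumulated vector. The server is allowed to occupy several machines, which in the usual design [8] means that its entries are divided into shards.

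Two shards need not process requests in the same order. A worker may therefore see a colleague's update in some samples and miss it in others. What it computes is then, in general, not the partial gradient at any delayed model, and the theorems behind (2) and (3) do not apply.

We ask how far (2) can be improved for this implementation. Throughout, step sizes are constant and schedules are worst case. Our contributions are:

1). We give safe step sizes for any sharding, for smooth losses that separate over the shards. No convexity is needed (Theorem 1).

2). For least squares we determine the critical step size, up to universal constants, for **every** design matrix with $\Gamma(A)>16\|A\|^2$, and for every design matrix when $s=1$ (Theorem 2).

3). We find the worst-case order for all $p\ge3$, $m\ge1$ and $s\ge1$ (Theorem 3). In particular, for least squares the original rule (2) survives sharding, and it is optimal in the worst case up to a constant when $m\ge p$. The rule (3) does not survive, even for orthogonal designs.

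4). We show that for Gaussian least squares with sequential shards, the factor $mp$ is unavoidable once it exceeds a constant multiple of $n+d$ (Theorem 4).

Notation is in §2 and the model in §3. The guarantees are in §4 and the lower bounds in §5. Earlier work is discussed in §6, and §7 concludes. All proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean or spectral. The possibly set-valued proximal map is $\operatorname{prox}^\eta_h(\mathbf x)=\operatorname{argmin}_{\mathbf z}h(\mathbf z)+\frac1{2\eta}\|\mathbf z-\mathbf x\|^2$. A point is critical if the limiting subdifferential there contains $\mathbf 0$.

The matrix $A\ne0$ is divided into column blocks $A_1,\dots,A_p$, one per worker, and row blocks $A^1,\dots,A^m$, one per shard. Their intersections are $A_i^r$.

**Definition 1** (Design constants). *Let*

$$L=\|A\|^2,\qquad S=\sum_i\|A_i\|^2,\qquad \Lambda=\max_{\varepsilon\in\{\pm1\}^{m\times p}}\big\|[\varepsilon_{ri}A_i^r]_{r,i}\big\|^2 .$$

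Changing block signs preserves the norm of every row block and every column block. Hence

$$\max_i\|A_i\|^2\le L\le\Lambda\le\min\{S,mL\},\qquad S\le pL.\tag{4}$$

**Definition 2** (Masks). *A mask is a family $M=(M^1,\dots,M^m)$ of $p\times p$ zero-one matrices. It is nested if, for each $r$, the sets $\{j:M^r_{ij}=1\}$, $i=1,\dots,p$, are totally ordered by inclusion. Let $E(M)$ be the block matrix with*

$$E(M)_{ii}=0,\qquad E(M)_{ij}=\sum_rM^r_{ij}(A_i^r)^\top A_j^r\quad(i\ne j).$$

*Let $\Gamma_o$ be the maximum of $\|E(M)\|$ over nested masks, and $\Gamma_u$ the maximum over all masks.*

We read $M^r_{ij}=1$ as "on shard $r$, worker $i$ misses an update of worker $j$". A mask is nested exactly when, on each shard, the pulls and pushes can be listed so that $M^r_{ij}=1$ iff pull $i$ precedes push $j$. Nestedness is preserved by transposition and by setting rows or columns to zero.

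Some examples use complex matrices. We identify $\mathbb C$ with $\mathbb R^2$, which preserves norms and turns adjoints into transposes.

## 3 Problem Formulation

We write (1) as

$$\min_{\mathbf x}F(\mathbf x)=\phi(\mathbf x)+\sum_{i=1}^pg_i(x_i),\qquad\phi(\mathbf x)=\sum_{r=1}^mf_r(A^r\mathbf x).\tag{P}$$

**Assumption 1.** *Each $f_r$ is bounded below and has a 1-Lipschitz gradient. Each $g_i$ is proper, closed and bounded below.*

Thus $\nabla\phi$ is $L$-Lipschitz. Start from $\mathbf x(0)\in\operatorname{dom}g$, and let $T_i$ be the set of clocks at which worker $i$ is active. For $t\notin T_i$ we have $x_i(t+1)=x_i(t)$. For $t\in T_i$,

$$\begin{cases}u^{i,r}(t)=\sum_jA_j^r\,x_j\big(\tau_j^{i,r}(t)\big),\\[2pt] \tilde\nabla_i(t)=\sum_r(A_i^r)^\top\nabla f_r\big(u^{i,r}(t)\big),\\[2pt] x_i(t+1)\in\operatorname{prox}_{g_i}^\eta\big(x_i(t)-\eta\tilde\nabla_i(t)\big).\end{cases}\tag{5}$$

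The vector $u^{i,r}(t)$ is worker $i$'s view of shard $r$. If the delays do not depend on $r$, then (5) is msPG. We impose the staleness conditions of [13] on each shard.

**Assumption 2.** *For an integer $s\ge1$ and all $i,j,r$:*

1. $(t-s)_+\le\tau_j^{i,r}(t)\le t$ *for* $t\in T_i$;
2. $\tau_i^{i,r}(t)=t$ *for* $t\in T_i$;
3. $T_i$ *meets every set of $s+1$ consecutive clocks.*

A shard that serves requests sequentially satisfies more.

**Assumption 3** (Ordered shards). *For each $r$ there are vectors $\sigma^{i,r}(t)\in\mathbb N^p$, indexed by $i$ and $t\in T_i$, any two of which are comparable coordinatewise, such that $\tau_j^{i,r}(t)=\sigma_j^{i,r}(t)$ for $j\ne i$.*

In words, a view is a state that the shard actually passed through, completed by the worker's own outstanding updates.

The *ordered case* imposes Assumptions 2 and 3 on schedules. The *unordered case* imposes only Assumption 2, as is appropriate for replicated shards. We use the following notation in the two cases, where $\mu=\min\{m,p\}$.

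| | $\Gamma$ | $G$ | $K$ |
|---|---|---|---|
| ordered | $\Gamma_o$ | $\Lambda\log_2(16S/\Lambda)$ | $\mu\log_2(2p/\mu)$ |
| unordered | $\Gamma_u$ | $\sqrt{\Lambda S}$ | $\sqrt{\mu p}$ |

Unless stated otherwise, each result holds in both cases.

**Definition 3** (Critical step size). *A step size is safe for $(A,f)$ if, for every $g$ as in Assumption 1, every starting point and every admissible schedule, each run of (5) satisfies $\sum_t\|\mathbf x(t+1)-\mathbf x(t)\|^2<\infty$ and has only critical limit points. We denote by $\eta^*(A)$ the supremum of the step sizes that are safe for all least squares losses $f(\mathbf u)=\frac12\|\mathbf u-\mathbf b\|^2$.*

## 4 Convergence Analysis

We begin with an example showing that a new analysis is needed.

**Example 1.** *Let $p$ be an odd prime, $\omega=e^{2\pi\mathrm i/p}$, and $A=(\omega^{rj}/\sqrt p)_{r,j=0}^{p-1}$, with one complex row per shard and one complex column per worker. Take $f=\frac12\|\cdot\|^2$ and $g=0$, so that $F(\mathbf x)=\frac12\|\mathbf x\|^2$.*

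*At each clock, every shard serves every worker once: it adds the worker's previous update and returns the new value. Shard $r\ne0$ serves the workers $j$ in increasing order of $rj\bmod p$, and shard $0$ in increasing order of $j$.*

*This schedule is ordered, has $s=1$ and skips no updates. The iterates are unbounded for almost every $\mathbf x(0)$ whenever*

$$\eta>\frac{2p}{p-1}\tan\frac\pi p\ \sim\ \frac{2\pi}p.$$

The proof is in Appendix B. This objective is separable, so msPG itself gives $\mathbf x(t)=(1-\eta)^t\mathbf x(0)$ under arbitrary delays without skips. The divergence is due entirely to sharding. For $p=211$, the step size $\eta=1/32$ satisfies (3) and diverges.

**Theorem 1** (Safe step sizes). *Under Assumption 1, every $\eta<(L+2sG)^{-1}$ is safe.*

The proof is in Appendix A. The closest results are (2) and (3), and the comparison goes in both directions.

For least squares, $L_i=\|A_i^\top A\|\ge\|A_i\|^2$, so $\sum_iL_i\ge S\ge\sqrt{\Lambda S}$. Hence (2) remains valid under any sharding.

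For a single ordered server, (4) gives $\Lambda=L$, so $G\le L\log_2(16p)$. In that case the factor $\sqrt p$ in (3) can be replaced by a logarithm.

## 5 Lower Bounds

Our main result applies to each design matrix separately.

**Theorem 2** (Critical step size of a given design). *For every partitioned matrix $A$:*

1. $(\Lambda-L)/4\le\Gamma\le G$.
2. *Every $\eta<(L+2s\Gamma)^{-1}$ is safe for least squares.*
3. *Suppose $\Gamma>16L$ and $\eta>16/(s\Gamma)$. Let $\lambda>0$ be sufficiently small; $\lambda=0$ is also allowed if $A$ has full column rank. Then there is an admissible, eventually periodic schedule with the following property. Let*
$$F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2+g(\mathbf x),\qquad g=\tfrac\lambda2\|\cdot\|^2+h,$$
*where $h$ is separable, closed, bounded below, and either Lipschitz or bounded. Every run started outside a certain slab satisfies*
$$\limsup_{t\to\infty}2^{-t/s}\|\mathbf x(t)\|=\infty.$$
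*If $h=0$, the slab is a hyperplane.*

*In particular,*

$$\Gamma>16L\quad\Longrightarrow\quad\frac1{3s\Gamma}\le\eta^*(A)\le\frac{16}{s\Gamma}.\tag{6}$$

The proof is in Appendix C. A slab is the region between two parallel hyperplanes. The admissible $h$ include the $\ell_1$ and $\ell_0$ penalties and their group versions.

In the bad schedule, two teams of workers take turns. Each worker pulls, performs some local steps, and pushes. All of its pushes are complete before its next pull, so waiting for acknowledgements does not prevent the divergence.

If $\Gamma\le16L$, then $1/(33sL)\le\eta^*(A)\le2/L$, where the upper bound comes from synchronous gradient descent. We do not determine the dependence on $s$ in that range. For $s=1$ the two ranges combine, and every matrix satisfies

$$\frac1{L+2\Gamma}\le\eta^*(A)\le\frac{34}{L+\Gamma}.$$

Item 1 explains the phenomenon. In the ordered case, $L+\Gamma$ equals $\Lambda$ up to a factor $O(\log(2p))$. Synchronous methods benefit from cancellation among the blocks of $A$, and independent shard orders can remove that cancellation. The next result shows that the logarithm is also needed.

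**Theorem 3** (Worst-case design). *There is a universal constant $C$ such that, for all $p\ge3$, $m\ge1$ and $s\ge1$:*

1. *Every $\eta<1/(9sLK)$ is safe, for every $A$ and every loss satisfying Assumption 1.*
2. *There is a partitioned matrix $A$ such that, at every $\eta>C/(sLK)$, some run on a least squares or ridge regression problem is unbounded.*

*If $m\ge2$ and $K\ge C$, the matrix in item 2 can be taken orthogonal, with $g=0$.*

The proof is in Appendix D. For an orthogonal matrix, (2) reads $\eta<1/(1+2sp)$. When $m\ge p$ we have $K=p$, so the worst-case order of (2) cannot be improved.

The rule (3) fails as soon as $K$ exceeds a constant multiple of $\sqrt p$. For large $p$, this requires only $O(\sqrt p/\log p)$ ordered shards, or a bounded number of unordered ones.

The loss is not confined to specially constructed data.

**Theorem 4** (Gaussian design). *Let $A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, and fix a partition into nonempty blocks. In the ordered case, with probability at least $1-3e^{-(n+d)/2}$, for all $s\ge1$:*

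1. $\eta^*(A)\ge c/\big(s(n+d+mp)\big)$;
2. *if $mp\ge C(n+d)$, then $\eta^*(A)\le C/(smp)$.*

*Here $c,C>0$ are universal constants.*

The proof is in Appendix E. For instance, let $n=d=p$. A single ordered server permits steps of order $1/(sn)$. If the entries of $A\mathbf x$ are served independently, the critical step size is of order $1/(sn^2)$.

## 6 Related Work

Partially asynchronous iterations are developed in [1], and [13, 14] extend them to nonconvex composite problems. In these works each worker evaluates its gradient at one delayed model, so our examples do not contradict their theorems. Chazan and Miranker [4] characterized totally asynchronous linear iterations through the entrywise absolute value of the iteration matrix. Theorem 2 is similar in spirit, but it concerns bounded delays, and its criterion depends on the factor $A$ and not only on $A^\top A$.

The closest model is that of Hsieh, Yu and Dhillon [6], who analyze stochastic dual coordinate descent with a shared linear image of the iterate. They observed that the vector read by a thread need not be the image of any iterate. They gave a sufficient condition for convergence involving a maximum over subsets of its entries, without a matching lower bound. Zhang and Hsieh [12] address convergence failures of that method. Cheung, Cole and Tao [5] prove tight limits on parallelism for stochastic coordinate descent, using an adversary that hides updates according to their signs. Their workers read the model itself.

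Several of our tools are classical. The dyadic splitting follows the Rademacher–Menshov argument. The logarithmic cost of triangular truncation is due to Kwapień and Pełczyński [7], and it was applied to cyclic block descent on quadratics in [10]. We also use decoupling by a random bipartition [2], and pairwise independent maps of the kind used in universal hashing [3].

## 7 Conclusion

Storing $A\mathbf x$ in place of $\mathbf x$ makes the safe step size depend on the layout of the server. With ordered shards, the worst-case cost of $p$ workers is $\log p$ for one shard and grows to $p$ for $p$ shards. For least squares it can be determined from the design matrix alone when $\Gamma>16L$ or $s=1$. The dependence on $s$ for an individual matrix with $\Gamma\le16L$ remains open, as does the behavior under random schedules.

# Supplementary Materials

## A Proof of Theorem 1

Write $\delta(t)=\mathbf x(t+1)-\mathbf x(t)$. Let $e_i(t)=\nabla_i\phi(\mathbf x(t))-\tilde\nabla_i(t)$ for $t\in T_i$, and $e_i(t)=0$ otherwise. In this appendix, sums over $k$ run from $(t-s)_+$ to $t-1$. Put

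$$D(t)=\Big(s\sum_k\|\delta(k)\|^2\Big)^{1/2}\ \ge\ \sum_k\|\delta(k)\|.$$

**Lemma 1.** *For each $r$, let $\mathcal I_r$ be a family of disjoint sets of workers. Then for all $\mathbf z$,*

$$\sum_r\sum_{I\in\mathcal I_r}\Big\|\sum_{j\in I}A_j^rz_j\Big\|^2\le\Lambda\|\mathbf z\|^2.$$

*Proof.* Complete each family to a partition, which can only increase the left side. Give each part an independent uniform sign, and let $\varepsilon_{rj}$ be the sign of the part of $\mathcal I_r$ containing $j$. The left side equals $\mathbb E\|[\varepsilon_{rj}A_j^r]\mathbf z\|^2$. □

**Lemma 2.** *For any sequence $\mathbf x(\cdot)$ and any admissible schedule, $\|\mathbf e(t)\|\le G\,D(t)$.*

*Proof.* Fix $t$ and suppress it where possible.

**Unordered case.** We have

$$A^r\mathbf x(t)-u^{i,r}=\sum_k\ \sum_{j:\,\tau_j^{i,r}\le k}A_j^r\delta_j(k).\tag{7}$$

For fixed $i$, stack these vectors over $r$. By Lemma 1, applied for each $k$, the stacked vector has norm at most $\sqrt\Lambda D$. Hence $\|e_i\|\le\|A_i\|\sqrt\Lambda D$, and $\|\mathbf e\|\le\sqrt{\Lambda S}\,D$.

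**Ordered case.** Discard workers with $A_i=0$, since they contribute nothing. Let $\mathbf y$ be a unit vector supported on the active workers. We must bound

$$\langle\mathbf y,\mathbf e\rangle=\sum_{r,i}\big\langle A_i^ry_i,\ \nabla f_r(A^r\mathbf x(t))-\nabla f_r(u^{i,r})\big\rangle.\tag{8}$$

Clip the coordinates of each $\sigma^{i,r}$ to $[(t-s)_+,t]$. This preserves comparability and can change only coordinate $i$. Let $\hat u^{i,r}=\sum_jA_j^rx_j(\sigma_j^{i,r})$. Replacing $u^{i,r}$ by $\hat u^{i,r}$ changes (8) by at most

$$\sum_k\sum_{i,r}\|A_i^ry_i\|\,\|A_i^r\delta_i(k)\|\le\sum_k\sum_i\|A_iy_i\|\,\|A_i\delta_i(k)\|\le\Lambda D.\tag{9}$$

On shard $r$, list the active pulls $i$ and the pushes $(j,k)$ so that pull $i$ is preceded by exactly the pushes with $k<\sigma_j^{i,r}$. Comparability makes this possible. Give pull $i$ weight $w_i=\|A_i\|^2$, and push $(j,k)$ weight $w_j/s$. Each weight is at most $\Lambda$, and the total is at most $2S$.

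Put an event in cell $c$ if the cumulative weight up to and including it lies in $((c-1)\Lambda,c\Lambda]$. Each cell has weight at most $2\Lambda$. The cells $1,\dots,2^\ell$ suffice, where $\ell=\lceil\log_2(2S/\Lambda)\rceil$.

Let $U^r_c$ be $A^r\mathbf x((t-s)_+)$ plus the increments $A_j^r\delta_j(k)$ in the first $c$ cells. Then $U^r_{2^\ell}=A^r\mathbf x(t)$. For a pull in cell $c$, split its gradient difference as

$$\big[\nabla f_r(U_c^r)-\nabla f_r(\hat u^{i,r})\big]+\big[\nabla f_r(U_{2^\ell}^r)-\nabla f_r(U_c^r)\big].\tag{10}$$

*First bracket.* Let $w'$ and $w''$ be the total pull and push weights of a cell, so that $\sqrt{w'w''}\le\Lambda$. By Cauchy–Schwarz, the cell contributes at most

$$\sum_{i\in c}\|A_i^ry_i\|\sum_{(j,k)\in c}\|A_j^r\delta_j(k)\|\le\Lambda\Big(\sum_{i\in c}\frac{\|A_i^ry_i\|^2}{w_i}\Big)^{1/2}\Big(\sum_{(j,k)\in c}\frac{s\|A_j^r\delta_j(k)\|^2}{w_j}\Big)^{1/2}.$$

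Sum over cells and shards, apply Cauchy–Schwarz again, and use $\sum_r\|A_i^rz\|^2\le w_i\|z\|^2$. The total is at most $\Lambda D$.

*Second bracket.* Consider the dyadic intervals $I$ of cells that contain $c$ and are left children. Their right siblings $I'$ partition $\{c+1,\dots,2^\ell\}$. The bracket therefore telescopes into the increments of $\nabla f_r$ across these siblings.

The increment across $I'$ is the same for all pulls in $I$, and its norm is at most $\|\sum_{(j,k)\in I'}A_j^r\delta_j(k)\|$. Thus the intervals of one fixed length contribute at most

$$\Big(\sum_{r,I}\Big\|\sum_{i\in I}A_i^ry_i\Big\|^2\Big)^{1/2}\Big(\sum_{r,I}\Big\|\sum_{(j,k)\in I'}A_j^r\delta_j(k)\Big\|^2\Big)^{1/2}\le\sqrt\Lambda\sum_k\sqrt\Lambda\|\delta(k)\|\le\Lambda D.$$

Here we used the triangle inequality over $k$, and Lemma 1 in both factors.

There are $\ell$ lengths. Together with (9), this gives $\|\mathbf e\|\le(\ell+2)\Lambda D\le GD$. □

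*Proof of Theorem 1.* For an active worker, comparing $x_i(t+1)$ with $x_i(t)$ in the proximal problem gives

$$g_i(x_i(t+1))-g_i(x_i(t))\le-\tfrac1{2\eta}\|\delta_i(t)\|^2-\langle\tilde\nabla_i(t),\delta_i(t)\rangle.$$

Add the smoothness inequality for $\phi$ and apply Lemma 2:

$$\begin{aligned}F(\mathbf x(t+1))-F(\mathbf x(t))&\le-\tfrac12(\eta^{-1}-L)\|\delta(t)\|^2+\langle\delta(t),\mathbf e(t)\rangle\\&\le-\tfrac12(\eta^{-1}-L-sG)\|\delta(t)\|^2+\tfrac G2\sum_k\|\delta(k)\|^2.\end{aligned}$$

Sum from $t=0$. Each $k$ occurs in at most $s$ of the last sums, so

$$(\eta^{-1}-L-2sG)\sum_t\|\delta(t)\|^2\le2\big(F(\mathbf x(0))-\inf F\big).$$

This proves square summability. In particular $\delta(t)\to0$ and $\mathbf e(t)\to0$.

Now let $\mathbf x(t)\to\mathbf x^*$ along a subsequence. Let $t_i\in[t-s-1,t-1]$ be the last active clock of worker $i$ before $t$. Then $x_i(t)$ is a proximal point of $x_i(t_i)-\eta\tilde\nabla_i(t_i)$, and this argument tends to $x_i^*-\eta\nabla_i\phi(\mathbf x^*)$.

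Since $g_i$ is closed, we may pass to the limit in the inequality that defines a proximal point. We obtain $\mathbf x^*\in\operatorname{prox}_g^\eta(\mathbf x^*-\eta\nabla\phi(\mathbf x^*))$. The optimality condition of this problem gives $\mathbf 0\in\partial F(\mathbf x^*)$. □

## B Proof of Example 1

If $z=e^{2\pi\mathrm ik/q}\ne1$, then $\sum_{l=0}^{q-1}lz^l=q/(z-1)$. Hence

$$\sum_{0\le c<c'<q}z^{c'-c}=\sum_{l=1}^{q-1}(q-l)z^l=\frac{qz}{1-z}=\frac q2\Big(-1+\mathrm i\cot\frac{\pi k}q\Big).\tag{11}$$

Let $M^r_{ij}=1$ iff shard $r$ serves $i$ strictly before $j$, and put $E=E(M)$. The iteration is

$$\mathbf x(t+1)=(1-\eta)\mathbf x(t)+\eta E\big(\mathbf x(t)-\mathbf x(t-1)\big),\qquad\mathbf x(-1):=\mathbf x(0).$$

For $i\ne j$ we have $M^r_{ij}+M^r_{ji}=1$. So $E+E^*$ is the off-diagonal part of $A^*A=I$, and $E$ is skew-Hermitian.

Let $\mathbf v=\mathbf 1/\sqrt p$. Shard $0$ contributes a real number to $\mathbf v^*E\mathbf v$. By (11), each other shard contributes imaginary part $\cot(\pi/p)/(2p)$. Thus $E$ has an eigenvalue $\mathrm i\gamma$ with $\gamma\ge\frac{p-1}{2p}\cot\frac\pi p$, and $\eta\gamma>1$.

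The component $\xi(t)$ of $\mathbf x(t)$ along a corresponding eigenvector obeys a recursion with characteristic polynomial

$$z^2-(1-\eta+\mathrm i\eta\gamma)z+\mathrm i\eta\gamma.$$

The product of the roots has modulus $\eta\gamma$, so one root satisfies $|z_1|>1$. The other root $z_2$ is not $1$, because the polynomial takes the value $\eta$ there. Finally,

$$\xi(t)-z_2\xi(t-1)=z_1^t(1-z_2)\xi(0),$$

which is unbounded unless $\xi(0)=0$. □

## C Proof of Theorem 2

**Items 1 and 2.** For least squares, (7) gives

$$\mathbf e(t)=\sum_{k=(t-s)_+}^{t-1}E(M_{t,k})\delta(k),$$

where $(M_{t,k})^r_{ij}=1$ iff $i$ is active and $\tau_j^{i,r}(t)\le k$. In the ordered case, use $\sigma$ in place of $\tau$. This affects only diagonal entries and makes the mask nested.

Thus $\|\mathbf e(t)\|\le\Gamma D(t)$. The proof of Theorem 1, with $\Gamma$ in place of $G$, gives item 2.

Conversely, any mask of the relevant type occurs at $t=s=1$: let all workers be active and read block $j\ne i$ at clock $1-M^r_{ij}$. Lemma 2, with arbitrary $\delta(0)$, then gives $\Gamma\le G$.

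Finally, let $A_\varepsilon=[\varepsilon_{ri}A_i^r]$ attain $\Lambda$. Set $M^r_{ij}=1$ iff $\varepsilon_{ri}=1$ and $\varepsilon_{rj}=-1$. This mask is nested, and

$$A_\varepsilon^\top A_\varepsilon=A^\top A-2E(M)-2E(M)^\top.$$

Hence $\Lambda\le L+4\Gamma$.

**Item 3.** We proceed in four steps.

*Step 1: two teams.* Choose $M$ and unit vectors $\mathbf y,\mathbf z$ with $\mathbf y^\top E(M)\mathbf z=\Gamma$. Assign each worker independently and uniformly to team $P$ or team $Q$. Since the diagonal blocks of $E(M)$ vanish,

$$\mathbb E\big[\mathbf y_P^\top E(M)_{PQ}\,\mathbf z_Q\big]=\Gamma/4,\qquad\mathbb E\big[\|\mathbf y_P\|\|\mathbf z_Q\|\big]\le1/2.$$

So for some partition, $B=E(M)_{PQ}$ has norm $\gamma\ge\Gamma/2$. The symmetric matrix

$$W=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$$

has eigenvalue $\gamma$.

By hypothesis, $\gamma>8L$ and $\eta>8/(s\gamma)$. Put $H=A^\top A+\lambda I\succ0$ and $\eta'=\eta/(1+\eta\lambda)$. For small $\lambda$,

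$$\|H\|\le\gamma/8,\qquad\eta'\ge8/(s\gamma).$$

Let $\kappa=\lceil4/(\eta'\gamma)\rceil$. Then $\kappa\le\lceil s/2\rceil$.

*Step 2: the schedule.* Phase $\nu\ge0$ consists of the clocks $\nu\kappa,\dots,(\nu+1)\kappa-1$. Team $P$ is active in even phases and team $Q$ in odd phases.

During phase $\nu$, an active worker $i$ reads every other block at clock $\nu\kappa$, with the following exceptions when $\nu\ge1$. On shard $r$ it reads block $j$ at clock $(\nu-1)\kappa$ if either

- $i\in P$, $j\in Q$ and $M^r_{ij}=1$, or
- $i\in Q$, $j\in P$ and $M^r_{ji}=1$.

Delays are at most $2\kappa-1\le s$, and idle periods have length $\kappa\le s$. So Assumption 2 holds.

If $M$ is nested, set $\sigma_i^{i,r}=\nu\kappa$. On each shard, the vectors $\sigma^{i,r}$ of phase $\nu$ form a chain between $(\nu-1)_+\kappa\mathbf 1$ and $\nu\kappa\mathbf 1$. So Assumption 3 holds as well.

*Step 3: the recursion between phases.* Since $h$ is Lipschitz or bounded, its proximal map moves every point by a bounded amount. An update therefore has the form

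$$x_i\leftarrow x_i-\eta'(\tilde\nabla_i+\lambda x_i)+O(1).$$

The remainder is bounded independently of the iterates, and it vanishes if $h=0$.

Let $\mathbf z(\nu)=\mathbf x(\nu\kappa)-H^{-1}A^\top\mathbf b$ and $\Delta(\nu)=\mathbf z(\nu+1)-\mathbf z(\nu)$, with $\Delta(-1)=0$. At a clock $t$ of phase $\nu$, an active worker has

$$\tilde\nabla_i(t)+\lambda x_i(t)=\big(H\mathbf z(\nu)-W\Delta(\nu-1)\big)_i+H_{ii}\big(x_i(t)-x_i(\nu\kappa)\big).$$

Its $\kappa$ steps thus give

$$\Delta_i(\nu)=-\Theta_i\big(H\mathbf z(\nu)-W\Delta(\nu-1)\big)_i+O(1),\qquad\Theta_i=\eta'\sum_{l=0}^{\kappa-1}(I-\eta'H_{ii})^l.$$

We claim that $\Theta_i\succeq(3/\gamma)I$. If $\kappa=1$, then $\Theta_i=\eta'I$ and $\eta'\ge4/\gamma$. If $\kappa\ge2$, then $(\kappa-1)\eta'\|H\|<1/2$, and Bernoulli's inequality gives

$$\Theta_i\succeq\kappa\eta'\Big(1-\tfrac12(\kappa-1)\eta'\|H\|\Big)I\succeq\frac3\gamma I.$$

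Let $\Theta=\operatorname{diag}(\Theta_i)$, and let $\Pi_\nu$ be the projection onto the team active in phase $\nu$. We have shown that

$$\Theta^{-1}\Delta(\nu)+\Pi_\nu H\mathbf z(\nu)-W\Delta(\nu-1)=\rho(\nu),\qquad\|\rho(\nu)\|\le\rho_0.\tag{12}$$

The constant $\rho_0$ does not depend on $\mathbf x(0)$, and it is zero if $h=0$.

*Step 4: a growing mode.* For $0\le w<1$ define the symmetric matrices

$$H_w=\begin{pmatrix}w^2H_{PP}&wH_{PQ}\\wH_{QP}&w^2H_{QQ}\end{pmatrix}\preceq wH,\qquad R(w)=\Theta^{-1}+\frac{H_w}{1-w^2}-wW.$$

Clearly $R(0)\succ0$. On a unit eigenvector of $W$ with eigenvalue $\gamma$, the quadratic form of $R(1/2)$ is at most

$$\frac\gamma3+\frac23\cdot\frac\gamma8-\frac\gamma2<0.$$

By continuity of the smallest eigenvalue, $R(w)\mathbf v=0$ for some $w\in(0,1/2)$ and some unit vector $\mathbf v$.

Suppose that a run satisfies $\|\mathbf x(t)\|=O(2^{t/s})$. Since $\kappa\le s$, we get $\|\mathbf z(\nu)\|=O(2^\nu)$, so all series below converge absolutely. Multiply (12) by $w^\nu$ and sum over $\nu$. Use $\mathbf z(\nu)=\mathbf z(0)+\sum_{l<\nu}\Delta(l)$ and $\Delta(l)=\Pi_l\Delta(l)$, together with

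$$\sum_{\nu>l}w^\nu\Pi_\nu=w^l\,\frac{w\Pi_{l+1}+w^2\Pi_l}{1-w^2}.$$

The result is

$$R(w)\sum_\nu w^\nu\Delta(\nu)+\frac{(\Pi_0+w\Pi_1)H\mathbf z(0)}{1-w^2}=\sum_\nu w^\nu\rho(\nu).$$

Taking the inner product with $\mathbf v$ removes the first term and leaves

$$\big|\langle H(\Pi_0+w\Pi_1)\mathbf v,\ \mathbf z(0)\rangle\big|\le2\rho_0.$$

The vector $H(\Pi_0+w\Pi_1)\mathbf v$ is nonzero. So this inequality confines $\mathbf x(0)$ to a slab, which is a hyperplane if $\rho_0=0$. This proves item 3, and (6) follows from items 2 and 3. □

## D Proof of Theorem 3

**Item 1.** The function $u\mapsto u\log_2(16pL/u)$ is increasing on $(0,pL]$. So in the ordered case, (4) gives $G\le\mu L\log_2(16p/\mu)\le4LK$. In the unordered case it gives $G\le LK$. In both cases $L+2sG\le9sLK$, and Theorem 1 applies.

**Item 2.** We use the following construction.

**Lemma 3.** *For $p\ge4$ there is a partitioned matrix with $L=1$ and $\Gamma\ge K/576$. It can be taken orthogonal if $m\ge2$.*

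*Proof.* Let $p'=2^N$ be the largest power of two not exceeding $p$, so that $N\ge2$. We first use only $p'$ workers, with the test vector $\mathbf v=\mathbf 1/\sqrt{p'}$.

*Ordered case.* We make the shards' row spaces mutually orthogonal, while their masked contributions to $\mathbf v^*E(M)\mathbf v$ are all equal.

Let $m'=2^{N-\vartheta}$ be the largest power of two not exceeding $\max\{1,\mu/2\}$. Then $m'\ge\mu/4$ and $1\le\vartheta\le N$. Put $a=\min\{\vartheta,\lfloor N/2\rfloor\}$ and $q=2^a$. Since $a\ge\vartheta/3$ and $\log_2(2p/\mu)\le\vartheta+2\le3\vartheta$, we have

$$m'a\ge K/36.\tag{13}$$

Let $\mathbb F$ be the field with $2^{N-a}$ elements. Since $a\le N-a$, there is a surjective $\mathbb F_2$-linear map $\psi:\mathbb F\to\mathbb F_2^a$. Index the workers by $(\alpha,\beta)\in\mathbb F_2^a\times\mathbb F$. Since $a\le\vartheta$, we can label $m'$ shards by distinct elements $r\in\mathbb F$. Define

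$$\pi_r(\alpha,\beta)=\alpha+\psi(r\beta).$$

For $r\ne r'$ and a uniformly random worker, $\pi_r-\pi_{r'}=\psi((r-r')\beta)$ is uniform. Moreover, $\pi_r$ is uniform given $\beta$. Hence $\pi_r$ and $\pi_{r'}$ are independent and uniform.

Identify $\mathbb F_2^a$ with $\{0,\dots,q-1\}$ by any bijection. Give shard $r$ the $q/2$ complex rows

$$\Big(e^{2\pi\mathrm ik\pi_r(j)/q}/\sqrt{p'}\Big)_j,\qquad k=1,\dots,q/2.$$

By uniformity and pairwise independence, all these rows, over all shards, are orthonormal. Thus $L=1$.

Take the nested mask with $M^r_{ij}=1$ iff $\pi_r(i)<\pi_r(j)$. By (11), each shard contributes to $\mathbf v^*E(M)\mathbf v$ the same number

$$\zeta=-\frac14+\frac{\mathrm i}{2q}\sum_{k=1}^{q/2}\cot\frac{\pi k}q.$$

The sum is at least $\int_1^{q/2}\cot(\pi u/q)\,du\ge(q/\pi)\ln(q/\pi)$. Therefore

$$|\zeta|\ge\max\Big\{\frac14,\ \frac{\ln(q/\pi)}{2\pi}\Big\}\ge\frac a{16},$$

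using the first term for $a\le4$ and the second for $a\ge4$. With (13), this gives $\Gamma_o\ge K/576$.

*Unordered case.* Let $\mu'=\max\{2,\min\{m,p'\}\}$. Take a Hadamard matrix of order $p'$, normalized to be orthogonal. Assign each row independently and uniformly to one of $\mu'$ shards.

For $i\ne j$, put $X=p'(A_i^r)^\top A_j^r$. Two distinct columns agree in exactly half of the rows. So $X$ is a sum of independent centered variables bounded by $1$, and its variance is

$$V=\frac{p'}{\mu'}\Big(1-\frac1{\mu'}\Big)\ge\frac{p'}{2\mu'}\ge\frac12.$$

Consequently $\mathbb EX^4\le3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\frac12\sqrt{V/5}$.

Set $M^r_{ij}=1$ iff $X>0$. Then

$$\mathbb E\,\mathbf v^\top E(M)\mathbf v\ge\mu'\Big(1-\frac1{p'}\Big)\frac12\sqrt{\frac V5}\ge\frac{\sqrt{\mu'p'}}9.$$

If $m\ge2$, some assignment therefore has $\Gamma_u\ge K/18$. If $m=1$, keep whichever of the two shards contributes more. This gives $L=1$ and $\Gamma_u\ge\sqrt{2p'}/18\ge K/18$.

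*Padding.* Give the remaining workers zero columns, and extend $\mathbf v$ and the masks by zeros. If $m\ge2$, extend the rows to an orthonormal basis, adding coordinates if needed so that no shard is empty.

In the ordered case $m'<m$, and we put the new rows in unused shards with zero masks. In the unordered case the new rows are supported on the new coordinates. In either case $\mathbf v^*E(M)\mathbf v$ is unchanged. □

Let $K_0=16\cdot576$. If $K>K_0$, then $p\ge4$, and Lemma 3 gives $\Gamma>16L$. Theorem 2 yields an unbounded run for every $\eta>K_0/(sK)$. When the matrix is orthogonal, we may take $\lambda=0$ and $h=0$.

If $K\le K_0$, take $A=(1,1,1)/\sqrt3$, padded with zero rows and columns, and let $\mathbf b=0$ and $g=0$. All workers are always active and synchronize every $\kappa$ clocks. That is, $\tau_j^{i,r}(t)=\kappa\lfloor t/\kappa\rfloor$ for $j\ne i$. This schedule is ordered.

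One period multiplies $x_1+x_2+x_3$ by $3(1-\eta/3)^\kappa-2$. If $\eta>2$, this factor is below $-1$ for $\kappa=1$. If $4/s<\eta\le2$, it is below $-1$ for $\kappa=s$, because $e^{-4/3}<1/3$.

So every $\eta>4/s$ admits an unbounded run, and $4/s\le4K_0/(sK)$. The theorem holds with $C=4K_0$. □

## E Proof of Theorem 4

Put $N=n+d+mp$. We use four standard facts. Facts (a)–(c) are in [11], and (d) is the Hanson–Wright inequality [9].

(a) $\|A\|\le\sqrt n+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.

(b) A 1-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/2}$.

(c) The unit sphere of $\mathbb R^d$ has a $1/4$-net $\mathcal V$ with at most $9^d$ points. Consequently $\|Y\|\le2\max_{\mathbf y,\mathbf z\in\mathcal V}|\mathbf y^\top Y\mathbf z|$ for every $d\times d$ matrix $Y$.

(d) For a standard Gaussian vector $\xi$, a square matrix $Y$ and a universal constant $C_1$,
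$$\mathbb P\big(|\xi^\top Y\xi-\operatorname{tr}Y|>C_1(\|Y\|_F\sqrt u+\|Y\|u)\big)\le2e^{-u}.$$

By (a), $L\le6(n+d)$ except with probability $e^{-(n+d)/2}$.

**Item 1.** By Theorem 2, it suffices to show that $\Gamma_o=O(N)$.

Let $\bar E(M)$ be defined like $E(M)$, but with the same formula also on the diagonal blocks. Then $\|\bar E(M)-E(M)\|\le L$. For $\mathbf y,\mathbf z\in\mathcal V$,

$$\mathbf y^\top\bar E(M)\mathbf z=\sum_r\ \sum_{\text{rows }\xi^\top\text{ of }A^r}\xi^\top Y_r\,\xi,\qquad Y_r=[M^r_{ij}y_iz_j^\top]_{i,j}.\tag{14}$$

Note that $|\operatorname{tr}Y_r|\le1$.

For a nested mask, list the pulls and pushes of shard $r$ as in §2. Represent them by consecutive intervals in $[0,2)$, of length $\|y_i\|^2$ for pull $i$ and $\|z_j\|^2$ for push $j$. Discard events of length zero, and locate each remaining event at its midpoint.

For a dyadic interval $J\subseteq[0,2)$, let $\mathbf y_J$ be the restriction of $\mathbf y$ to the pulls in the left half of $J$. Let $\mathbf z_J$ be the restriction of $\mathbf z$ to the pushes in its right half. A pull that precedes a push is separated from it in this way by exactly one $J$. Hence

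$$Y_r=\sum_{a\ge0}Y_{r,a},\qquad Y_{r,a}=\sum_{|J|=2^{1-a}}\mathbf y_J\mathbf z_J^\top,$$

with finitely many nonzero terms.

Suppose $J$ contains at least two midpoints. The distance between the first and the last is at least half the total length of the events located in $J$. That total is therefore at most $2|J|$. It follows that $\|\mathbf y_J\|\|\mathbf z_J\|\le|J|$ for every $J$.

At a fixed level $a$, the vectors $\mathbf y_J$ have disjoint supports, as do the vectors $\mathbf z_J$. There are $2^a$ intervals, so

$$\|Y_{r,a}\|\le2^{1-a},\qquad\|Y_{r,a}\|_F^2\le4\cdot2^{-a}.$$

Given $\mathbf y$ and $\mathbf z$, the family $(Y_{r,a})_r$ is determined by placing at most $2mp$ events in $2^{a+1}$ half-intervals. As $M$ varies, it takes at most $2^{2mp(a+1)}$ values.

Apply (d), with $u_a=10(a+1)N$, to the level-$a$ part of (14). This is a block diagonal quadratic form in the $n$ rows of $A$. A union bound over $\mathbf y$, $\mathbf z$, $a$ and all these families gives a failure probability of at most

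$$\sum_{a\ge0}2\cdot81^d\,2^{2mp(a+1)}e^{-10(a+1)N}\le e^{-N}.$$

Outside this event, for every nested $M$ and all $\mathbf y,\mathbf z\in\mathcal V$,

$$|\mathbf y^\top\bar E(M)\mathbf z|\le n+C_1\sum_{a\ge0}\Big(2\sqrt{n2^{-a}u_a}+2^{1-a}u_a\Big)=O(N).$$

Fact (c) and the bound on $L$ now give $\Gamma_o=O(N)$.

**Item 2.** Fix one row from each shard and one column from each worker. This selects an $m\times p$ submatrix $(a_{rj})$ with one entry in each block. Choose the block signs that make these entries nonnegative, and test with constant unit vectors. We obtain

$$\Lambda\ge\frac1{mp}\Big(\sum_{r,j}|a_{rj}|\Big)^2.$$

The sum is $\sqrt{mp}$-Lipschitz and has mean $mp\sqrt{2/\pi}$. By (b), it is at least $mp/2$ except with probability $e^{-mp/25}$. Then $\Lambda\ge mp/4$.

If $mp\ge C(n+d)$ with $C$ large enough, this failure probability is at most $e^{-(n+d)/2}$. Moreover, item 1 of Theorem 2 gives

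$$\Gamma_o\ge\frac{\Lambda-L}4\ge\frac{mp}{32}>16L.$$

By (6), $\eta^*(A)\le512/(smp)$. Adding the three failure probabilities completes the proof. □
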